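# The Price of Making the Cut: The Exact Trade-off Between Tiers and Interviews

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many rounds of interviews does a firm need to hire a good cohort cheaply, and what does it lose by cutting applicants for good? When any $K$ of the $n$ applicants may be hired together, about $\log^* n$ rounds of elimination and $O(n)$ interviews are known to suffice. We answer both questions for arbitrary combinatorial cohorts, with exact constants. Suppose the budget per applicant lies strictly between the iterated logarithms $\log^{(k+1)}n$ and $\log^{(k)}n$. Then $m\ge k$ tiers can secure a $1-k/m$ fraction of the optimum, and no more. Elimination algorithms can secure $1/(k+1)$, and no more, however many tiers they use. With $O(n)$ interviews, $(1\pm o(1))\,\epsilon^{-1}\log^* n$ tiers are therefore necessary and sufficient for regret $\epsilon$ per seat, while elimination secures no constant fraction. The optimal algorithm keeps a waitlist, needs only a maximization oracle, and extends to submodular diversity objectives.

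> *"For many are called, but few are chosen."* – Matthew 22:14

## 1 Introduction

A firm with $n$ applicants can learn everyone's quality by interviewing each of them about $\log n$ times. Tiered hiring is meant to avoid that expense: the firm looks briefly at everybody and then looks closely at a few. Schumann et al. [2019] modeled this process as combinatorial pure exploration in a multi-armed bandit, with a cohort drawn from a decision class and irrevocable decisions between tiers. They left the number of tiers and the shortlist sizes to the user, gave no lower bounds, and treated their diversity objective only experimentally.

In this paper, we determine what tiers can achieve for a general decision class. The table shows the best worst-case fraction of the optimum, up to a vanishing error per seat, when $m\ge k+1$ tiers are available. The first column of results is known. The other two are new, and both are exact.

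| Interviews per applicant | Top-$K$ (fixed $K$) | Any class, $m$ tiers | Any class, elimination |
|---|---|---|---|
| between $\log\log n$ and $\log n$ | $1$ | $1-1/m$ | $1/2$ |
| between $\log^{(k+1)}n$ and $\log^{(k)}n$ | $1$ | $1-k/m$ | $1/(k+1)$ |

Thus no fixed number of tiers improves on order $n\log n$ interviews at every accuracy. Further tiers do close the gap, but only for a firm that can return to applicants it had set aside.

We first give an oracle-efficient algorithm (§3). We then construct applicant pools on which no algorithm does better (§4). Combining the two gives the exact trade-off and the number of tiers needed on a linear budget (§5).

## 2 A Formal Model of Tiers, Cuts and Waitlists

This section sets up the problem and places it among earlier results. Throughout, $\log x=\max\{1,\log_2x\}$, $\log^{(k)}$ is its $k$-fold iterate, and $\log^*x$ is the least $k$ with $\log^{(k)}x\le1$.

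**Combinatorial pure exploration.** Each applicant is an arm $a\in A$, $|A|=n$, with unknown utility $u(a)\in[0,1]$. An interview, or *pull*, returns $u(a)$ plus independent, centered, $\sigma$-sub-Gaussian noise. The firm must return a cohort from a known decision class $\mathcal M$ of sets of size at most $K$. The default objective is $w(u,M)=\sum_{a\in M}u(a)$, and $\mathrm{OPT}=\max_{M\in\mathcal M}w(u,M)$. The *regret per seat* is $(\mathrm{OPT}-\mathbb E\,w(u,\mathtt{Out}))/K$.

The model is due to Chen et al. [2014]. Chen et al. [2017] and Cao and Krishnamurthy [2019] sharpened its instance-dependent sample complexity. For bounded rewards, the semi-bandit bound of Audibert et al. [2014] yields regret $\epsilon$ per seat from $O(n/\epsilon^2)$ pulls, but uses order $n/(K\epsilon^2)$ adaptive rounds.

**Tiers and budgets.** An *$m$-tier algorithm* pulls arms in $m$ batches. Each batch may depend on the earlier ones and on internal randomness. The budget $T$ bounds the total number of pulls on every run. As in Schumann et al. [2019], an interview with information gain $s$ counts as $s$ pulls. Our budget thus agrees with their cost up to a constant when gain and cost are proportional.

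**Funnels.** A *funnel* adaptively chooses nested sets $A_1\supseteq A_2\supseteq\cdots$, and in step $i$ pulls each arm of $A_i$ once. The number of steps is unrestricted, and so is the returned cohort. This captures structured interviewing with final cuts: all remaining applicants are treated alike, and nobody who leaves is interviewed again. Median Elimination [Even-Dar et al., 2006], CSAR [Chen et al., 2014] and BRUTaS [Schumann et al., 2019] are funnels.

**Top-K and matroids.** Elimination needs only linearly many pulls for the best arm [Even-Dar et al., 2006] and for Top-$K$ [Zhou et al., 2014]. Linearly many pulls also suffice for matroids of fixed rank [Chen et al., 2016]. Agarwal et al. [2017] showed that, for fixed $K$ and gap, $m$-round Top-$K$ identification costs about $n\log^{(m)}n$ pulls, so that $\Theta(\log^*n)$ rounds give linear cost. Jin et al. [2019] gave PAC versions. We know of no earlier bound showing that a general decision class needs more rounds than Top-$K$.

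**Objectives.** Let $u_S$ denote $u$ with all entries outside $S$ set to zero. Let $\omega$ be concave and nondecreasing. We call an objective *$\omega$-admissible* if, for all $M$ and all $u,u'\in[0,1]^A$:

1. $S\mapsto w(u_S,M)$ is nonnegative, monotone and submodular;
2. $|w(u,M)-w(u',M)|\le\omega\big(\sum_{a\in M}|u(a)-u'(a)|\big)$.

The default objective is admissible with $\omega(x)=x$. The diversity objective $\sum_{i=1}^g\sqrt{\sum_{a\in M\cap P_i}u(a)}$ of Schumann et al. [2019], over disjoint groups $P_1,\dots,P_g$, is admissible with $\omega(x)=\sqrt{gx}$. An *$\alpha$-oracle* takes a vector $v$ and returns $M\in\mathcal M$ with $w(v,M)\ge\alpha\max_{M'\in\mathcal M}w(v,M')$.

## 3 Hiring from a Waitlist with RECALL

In this section, we present Re-interviewing Exhausted-Credit Applicants Level by Level (RECALL), given as Algorithm 1.

A single oracle call on noisy scores favors applicants whose scores are inflated. RECALL therefore calls the oracle many times and limits how often each score may be counted. When an applicant reaches the limit, their score is treated as zero for the rest of the tier. In the next tier they receive a longer interview and a higher limit. Everyone else stays on a waitlist at no cost. The funnel variant discards the waitlist.

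**Algorithm 1 (RECALL).** *Require:* tiers $m$, levels $k\le m$, accuracy $\eta>0$, and an oracle.

1. Set $x_0=\lceil\log^{(k+1)}(n/K)\rceil$, $x_{\ell+1}=2^{x_\ell}$, $\tau=\lceil4\sigma^2/\eta^2\rceil$ and $L=\lceil n/K\rceil$.
2. Give every arm level $\ell(a)=0$ and credit $c(a)=0$. Set $D_0=A$.
3. For tier $i=1,\dots,m$:
   1. Pull each $a\in D_{i-1}$ exactly $\tau x_{\ell(a)}$ times. Set $\hat u(a)$ to the mean of these new pulls, clipped to $[0,1]$.
   2. Set $D_i=\emptyset$ and $S=A$. In the *funnel variant*, set $S=D_{i-1}$ instead.
   3. Repeat $L$ times:
      - Record the cohort $M=\mathit{Oracle}(\hat u_S)$.
      - For each $a\in M\cap S$, add one to $c(a)$. If now $c(a)=m4^{x_{\ell(a)}}$, move $a$ from $S$ to $D_i$, add one to $\ell(a)$, and reset $c(a)$ to zero.
4. Return one of the $mL$ recorded cohorts, uniformly at random.

**Theorem 1.** *Take any decision class, any $\omega$-admissible objective and any $\alpha$-oracle. RECALL uses $m$ tiers, $m\lceil n/K\rceil$ oracle calls and at most*
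$$n\,\lceil4\sigma^2/\eta^2\rceil\,\big(\lceil\log^{(k+1)}(n/K)\rceil+2\big)$$
*pulls. Its output satisfies*
$$\mathbb E\,w(u,\mathtt{Out})\ \ge\ \alpha\Big(1-\frac km\Big)\mathrm{OPT}-2\omega(2\eta K).$$
*For $m=k+1$, the funnel variant is a funnel and has the same guarantee.*

The factor $1-k/m$ has a simple source. A member of the optimal cohort goes uncounted only while awaiting a longer interview, and this happens in at most $k$ of the $m$ tiers. A policymaker does not have to choose shortlist sizes, since the credit limits determine them. The bound on the number of pulls does not depend on $m$, so extra tiers cost only time.

## 4 Applicant Pools That Defeat Every Algorithm

We now show that the factor in Theorem 1 cannot be improved. This holds for the default objective and for algorithms with unlimited computation.

**Theorem 2.** *Let $1\le k\le m$, $h\ge10$ and $\lambda\ge1$ be integers, and suppose that*
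$$\log^{(k)}n\ \ge\ \lambda\,h^{11\cdot6^m}.$$
*There are a class of cohorts of size $K=h^m\binom mk$ on $n$ arms, and a distribution over $u\in\{0,1\}^n$ with $\mathrm{OPT}=K$, such that the following holds under standard Gaussian noise. With probability at least $1-3/h$, any $m$-tier algorithm with budget $\lambda n$ returns a cohort of value at most*
$$\Big(1-\frac km+\frac{2m^2}h\Big)K.$$
*If $m=k+1$, the same holds for every funnel with budget $\lambda n$, whatever its number of steps.*

The case $m=2$, $k=1$ shows the idea. Half of a cohort is a curve in a grid of applicants. The other half is a bundle of applicants determined by that curve. Exactly one curve is strong, and half of the bundles are strong.

A cheap first tier cannot locate the curve, so it says almost nothing about which bundle matters. A second tier finds the curve, but by then it is too late to check the bundle carefully. The pool contains many copies of this structure, and in all but one the strong curve leads to a weak bundle. Enough of those weak bundles look strong by chance to hide the exceptional copy.

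In general, the grid cells are themselves hard instances for $(m-1,k)$, and the bundles consist of hard instances for $(m-1,k-1)$. Pascal's rule then gives the ratio $\binom{m-1}k/\binom mk=1-k/m$.

## 5 Hiring on a Fixed Budget: The Exact Trade-off

Fix $\sigma>0$ and the default objective. Let $R_m(n,T)$ be the minimax regret per seat of $m$-tier algorithms with budget $T$, maximized over $K$ and over decision classes on $n$ arms. Define $R_{\rm fun}(n,T)$ in the same way for funnels.

**Theorem 3.** *Fix $k,m\ge1$. Suppose that $T/(n\log^{(k+1)}n)\to\infty$ and $T/(n\log^{(k)}n)\to0$ as $n\to\infty$. Then*
$$R_m(n,T)\to\min\Big\{1,\frac km\Big\},\qquad R_{\rm fun}(n,T)\to\frac k{k+1}.$$

Theorems 1 and 2 are explicit enough to let $k$ and $m$ grow with $n$. This settles the case of a constant number of interviews per applicant.

**Theorem 4.** *Fix $\epsilon,\gamma\in(0,1)$.*

1. *With $\lceil(1+\gamma)\epsilon^{-1}\log^*n\rceil$ tiers, $O_\gamma(n\lceil\sigma^2/\epsilon^2\rceil)$ pulls give regret at most $\epsilon$ per seat for every decision class.*
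2. *If $T=O(n)$ and $m\le(1-\gamma)\epsilon^{-1}\log^*n$, then $R_m(n,T)>\epsilon$ for all large $n$.*
3. *If $T=O(n)$, then $R_{\rm fun}(n,T)\ge1-(1+o(1))/\log^*n$.*

A submodular objective can create a barrier of the same kind even when every set of $K$ applicants is allowed.

**Corollary 5.** *For each $m$ there are $K$ and $\epsilon>0$ with the following property. For all large $n$, some admissible objective with $\omega(x)=x$, over all $K$-subsets, forces $m$-tier algorithms to use $\Omega(n\log n)$ pulls for regret $\epsilon$ per seat. The same holds for funnels, with absolute constants $K$ and $\epsilon$.*

## 6 Conclusions & Discussion of Future Research

We determined the worst-case value of tiered interviewing for combinatorial cohorts. Each further logarithm taken off the budget costs a $1/m$ share of the optimum. A funnel is worth exactly as much as $k+1$ tiers, however long it runs, while a waitlist lets every additional tier help. A natural next problem is to find the exact constants for submodular objectives under a plain cardinality constraint, where Theorem 1 and Corollary 5 leave a gap.

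**Discussion.** The lower bounds concern specially built classes and extremely large pools. They rule out general guarantees for elimination, but they do not say that it performs badly on typical admissions data. Theorem 1 holds for every $n$, but it bounds expected value and is not instance-dependent. Finally, we treat repeated interviews as independent and unbiased, which real interviews need not be.

## A Table of Symbols

| Symbol | Summary |
|---|---|
| $n,K,m,T$ | Applicants, cohort size, tiers, budget |
| $k$ | Budget regime: $\log^{(k+1)}n\ll T/n\ll\log^{(k)}n$ |
| $x_\ell,\tau,L,D_i$ | Level scales, base interview length, calls per tier and promoted arms in RECALL |
| $\lambda,h$ | Budget per arm and branching factor in the lower bound |
| $G(t,\ell)$ | Gadget that resists $t$ tiers in regime $\ell$ |
| $z_t,\Gamma_\ell$ | Error parameter and likelihood-ratio bound of a gadget |
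| $q_\ell,B_\ell$ | Field size and size bound in regime $\ell$ |

## B Proofs

Appendix B.1 analyzes RECALL, B.2 proves the lower bound, and B.3 combines them. Some ingredients are borrowed. Extracting many nearly disjoint solutions is a standard device in deletion-robust optimization [Mirzasoleiman et al., 2017]. Our curves form the polynomial design of Nisan and Wigderson [1994]. Lemma 3 is a truncated second-moment argument [Ingster and Suslina, 2003]. The case $\ell=t$ of Lemma 4 is essentially the iterated-logarithm phenomenon of Agarwal et al. [2017].

### B.1 RECALL

**Proof of Theorem 1.**

*Levels and cost.* We have $x_k\ge\log(n/K)$, so $4^{x_k}>L$. There are only $mL$ oracle calls, so no arm leaves level $k$. Hence each arm lies in at most $k$ of the sets $D_1,\dots,D_m$.

At most $mLK\le2mn$ credits are issued. So at most $2n4^{-x_\ell}$ arms leave level $\ell$, and each then costs at most $\tau2^{x_\ell}$ pulls. The $x_\ell$ are distinct positive integers, so the total is at most
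$$n\tau x_0+2n\tau\sum_\ell2^{-x_\ell}\le n\tau(x_0+2).$$

*Estimation error.* Draw in advance the pulls for every arm $a$ and level $\ell$. Let $e_{a,\ell}$ be the absolute error of the resulting estimate. Then $\Pr[e_{a,\ell}>y]\le2\exp(-2x_\ell y^2/\eta^2)$. Integrating gives $\mathbb E(e_{a,\ell}-\eta)^+\le\frac\eta{2x_\ell}e^{-2x_\ell}$, and hence
$$\sum_\ell4^{x_\ell}\,\mathbb E(e_{a,\ell}-\eta)^+\le\frac\eta2\sum_{x\ge1}\frac{(4/e^2)^x}x\le\frac\eta2.\tag{1}$$
Let $M^*$ be an optimal cohort and put $E^*=\sum_{a\in M^*}\max_\ell e_{a,\ell}$. By (1), $\mathbb EE^*\le2\eta K$.

For a call that uses the set $S$ and returns $M$, put $E=\sum_{a\in M\cap S}|\hat u(a)-u(a)|$. Each pair $(a,\ell)$ is credited at most $m4^{x_\ell}$ times. So the sum of $E$ over all calls is at most
$$\eta\,mLK+\sum_{a,\ell}m4^{x_\ell}(e_{a,\ell}-\eta)^+.$$
By (1) and $n\le LK$, a uniformly random call has $\mathbb EE\le2\eta K$.

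*Value.* Let $S_i$ be the set $S$ at the end of tier $i$. Every call in that tier has $S\supseteq S_i$. Admissibility and the oracle guarantee give
$$\begin{aligned}w(u,M)&\ge w(u_S,M)\ge w(\hat u_S,M)-\omega(E)\ge\alpha\,w(\hat u_S,M^*)-\omega(E)\\&\ge\alpha\,w(u_{S_i},M^*)-\omega(E^*)-\omega(E).\end{aligned}\tag{2}$$

Each arm lies in at least $m-k$ of the sets $S_i$. In the main variant this holds because $S_i=A\setminus D_i$. In the funnel variant with $m=k+1$, every arm of $D_{i-1}$ begins tier $i$ at level $i-1$. So the algorithm is a funnel, $D_m=\emptyset$, and the sets $S_i=D_{i-1}\setminus D_i$ partition $A$.

Put $f(S)=w(u_S,M^*)$. Order the arms, and let $d_a\ge0$ be the marginal value of $a$ given its predecessors. Submodularity gives $f(S)\ge f(\emptyset)+\sum_{a\in S}d_a$, with equality at $S=A$. Therefore $\sum_if(S_i)\ge(m-k)\,\mathrm{OPT}$. Averaging (2) over all calls and applying Jensen's inequality to $\omega$ completes the proof. ∎

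### B.2 The lower bound

**Parameters.** Let $z_t=h^{6^{m-t}}$ for $0\le t\le m$. Put $B_0=z_0$ and $\Gamma_0=1$. For $\ell\ge1$, define
$$\Gamma_\ell=\exp(\lambda B_{\ell-1}^9),\qquad q_\ell=\text{a power of two in }[\Gamma_\ell^3,2\Gamma_\ell^3],\qquad B_\ell=q_\ell^{2m}.$$
Since $B_{\ell-1}\ge10^{6^m}$, we have $B_\ell\le\exp(\lambda B_{\ell-1}^{10})$. It follows that $\lambda B_\ell^{11}\le2^{\lambda B_{\ell-1}^{11}}$. The hypothesis of Theorem 2 therefore gives
$$n\ge B_k^{11}.\tag{3}$$

**Gadgets.** A *gadget* $G$ has $|G|$ arms, a class of cohorts, and two distributions on $\{0,1\}$-valued utilities, called YES and NO. We define $G(t,\ell)$ for $0\le t\le m$ and $0\le\ell\le\min\{t,k\}$.

The boundary gadgets have $h^t$ arms, which together form the only cohort.

- In $G(t,t)$, all utilities are $1$ under YES and $0$ under NO.
- In $G(t,0)$ with $t\ge1$, all utilities are $1$ under both distributions.

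For $0<\ell<t$, write
$$G'=G(t-1,\ell),\quad G''=G(t-1,\ell-1),\quad q=q_\ell,\quad N=2\lceil q|G'|/|G''|\rceil.$$
Fix $X\subseteq\mathbb F_q$ with $|X|=h$. The gadget $G=G(t,\ell)$ has two parts:

- a *grid*, with one copy of $G'$ in each cell of $X\times\mathbb F_q$;
- $N$ *bundles*, each made of $h$ copies of $G''$.

Inductively $|G''|\le B_{\ell-1}\le q$. So the bundles together have between two and four times as many arms as the grid, and
$$|G|\le5hq|G'|,\qquad|G|\le3h\,(N/2)\,|G''|.\tag{4}$$
In particular, $N\le|G|\le(5hq)^t\le q^{2m}=B_\ell$.

We may thus give the bundles $p\in[N]$ distinct polynomials $f_p$ over $\mathbb F_q$, each of degree at most $2m$ and with zero constant term. For $b\in\mathbb F_q$, the *curve* $(p,b)$ is the set of cells $\{(x,f_p(x)+b):x\in X\}$. Curves with different labels $(p,b)$ share at most $2m$ cells.

A cohort of $G$ is formed by choosing a curve $(p,b)$, a cohort in each of its $h$ cells, and a cohort in each of the $h$ copies in bundle $p$. By Pascal's rule, every cohort of $G(t,\ell)$ has size $K(t,\ell)=h^t\binom t\ell$.

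Utilities are drawn as follows.

1. A uniformly random half of the bundles are *live*. The rest are *dead*, and all their utilities are zero.
2. Under YES, the special bundle $p$ is a uniformly random live bundle. Under NO, it is a uniformly random dead bundle.
3. Choose $b\in\mathbb F_q$ uniformly. The cells on the *planted curve* $(p,b)$ are YES copies of $G'$. All other cells are NO copies.
4. Live bundles consist of NO copies of $G''$, except that under YES the special bundle consists of YES copies.

Given these choices, all copies are independent.

**Lemma 1.** *Let $t\ge1$. Under YES, $G(t,\ell)$ has a cohort of value $K(t,\ell)$. Under NO, every cohort has value at most $(1-\ell/t+2mt/h)K(t,\ell)$.*

*Proof.* The boundary cases are immediate. Under YES, use the planted curve and induction.

Under NO, the planted curve leads to a dead bundle. It therefore yields at most $hK(t-1,\ell)=(1-\ell/t)K(t,\ell)$. Any other curve contains at most $2m$ YES cells, and its bundle contains no YES copy. By induction it yields at most
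$$2mK(t-1,\ell)+h^t\left[\binom{t-2}\ell+\binom{t-2}{\ell-1}\right]+\frac{2m(t-1)}hK(t,\ell).$$
The first term is at most $(2m/h)K(t,\ell)$. The second equals $(1-\ell/t)K(t,\ell)$. ∎

It remains to show that YES and NO are hard to tell apart. Below, *events* are events about an algorithm's transcript, which includes its internal randomness.

**Lemma 2.** *Let $u,u'\in\{0,1\}^n$ agree outside a set $U$. Let $s\ge1$ and $0<\delta\le1/2$. For any algorithm and any event $E$,*
$$\Pr\nolimits_u[E,\text{ and }U\text{ receives at most }s\text{ pulls}]\le e^{s/\delta}\Pr\nolimits_{u'}[E]+\delta.$$

*Proof.* Under $u$, each pull of an arm where the two vectors differ adds $\frac12+\xi$ to the log-likelihood ratio, where $\xi$ is a fresh standard Gaussian. The sum of the $\xi$'s, stopped after at most $s$ such pulls, has second moment at most $s$. So, outside an event of probability $\delta$, every run with at most $s$ pulls on $U$ has log-likelihood ratio at most $s/2+\sqrt{s/\delta}\le s/\delta$. Changing measure gives the claim. ∎

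We use three kinds of algorithm class: $t$-tier algorithms, funnels, and funnels with a bounded number of steps. Each class is closed under stopping early and under simulating some of the arms with internal randomness.

**Definition.** A gadget $G$ is *$(z,\Gamma)$-confusable* for a class if the following holds. Consider any algorithm in the class, run on at most $z$ independent copies of $G$. Suppose its expected number of pulls is at most $\lambda z^2|G|$ when all copies are NO. Then every event $E$ satisfies
$$\Pr\nolimits_{\text{all YES}}[E]\le\Gamma\Pr\nolimits_{\text{all NO}}[E]+1/z.$$

The next lemma hides a few YES copies among many NO copies.

**Lemma 3.** *Let $G$ be $(z,\Gamma)$-confusable for a class, and let $q\ge\Gamma z^2$. In a collection of independent copies of $G$, let $H$ be a random set of at most $z$ copies that contains each copy with probability at most $1/q$. Take an algorithm in the class that makes at most $\lambda zq|G|$ pulls. Let $P_H$ be the law of its transcript when exactly the copies in $H$ are YES. Then:*

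*(a) for any events $E_H$, we have $\mathbb E_HP_H(E_H)\le\Gamma\,\mathbb E_HP_\emptyset(E_H)+2/z$;*

*(b) the total variation distance between $\mathbb E_HP_H$ and $P_\emptyset$ is at most $3/\sqrt z$.*

*Proof.* Call $H$ *good* if its expected number of pulls under $P_\emptyset$ is at most $\lambda z^2|G|$. The average of this quantity over $H$ is at most $\lambda z|G|$. So $H$ is good with probability at least $1-1/z$. For good $H$, simulate all other copies and apply confusability to get
$$P_H(E)\le\Gamma P_\emptyset(E)+1/z\quad\text{for all }E.\tag{5}$$
This proves (a).

For (b), let $\Lambda_H=dP_H/dP_\emptyset$, and put $Y=\mathbb E_H\min\{\Lambda_H,\Gamma\}$. Applying (5) to the event $\{\Lambda_H>\Gamma\}$ gives $\mathbb E_\emptyset(\Lambda_H-\Gamma)^+\le1/z$ for good $H$. Hence $\mathbb E_\emptyset Y\ge1-2/z$.

The likelihood of a transcript factors over the independent copies, even for an adaptive algorithm. So disjoint sets satisfy $\Lambda_H\Lambda_{H'}=\Lambda_{H\cup H'}$, which has mean $1$ under $P_\emptyset$. For any two sets, the product of the truncated ratios has mean at most $\Gamma$. Two independent draws of $H$ intersect with probability at most $z/q$. Thus
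$$\mathbb E_\emptyset Y^2\le1+\Gamma z/q\le1+1/z,$$
and so $\mathbb E_\emptyset(1-Y)^2\le5/z$. The total variation distance is $\mathbb E_\emptyset(1-\mathbb E_H\Lambda_H)^+\le\mathbb E_\emptyset|1-Y|\le3/\sqrt z$. ∎

**Lemma 4.** *(i) $G(t,\ell)$ is $(z_t,\Gamma_\ell)$-confusable for $t$-tier algorithms.*

*(ii) If $\ell=t-1$, it is also $(z_t,\Gamma_\ell)$-confusable for funnels.*

*Proof.* We use induction on $t$. The case $\ell=0$ is trivial, since either no pull is made or YES and NO coincide. For $\ell\ge1$, write $G=G(t,\ell)$ and
$$z=z_t,\qquad Z=z_{t-1}=z^6,\qquad B=B_{\ell-1},\qquad s=\lambda B^5.$$
Note that $z\ge h\ge10$. Also, $B$ is at least each of $Z$, $h^m$, $\Gamma_{\ell-1}$ and $|G(t-1,\ell-1)|$. Fix an algorithm as in the definition of confusability.

**The case $\ell=t$.** The copies of $G$ together form at most $zh\le Z$ copies of $G(t-1,t-1)$. The total number of pulls is determined by the first $t-1$ tiers. Under NO its mean is at most $\lambda Z^2h^{t-1}\le\lambda B^3$. By induction and Markov's inequality, under YES it exceeds $s$ with probability at most
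$$\Gamma_{t-1}B^{-2}+1/Z\le2/Z.$$
Apply Lemma 2 with $\delta=z^{-2}$. The claim follows because $e^{sz^2}\le\Gamma_t$ and $2/Z+z^{-2}\le1/z$.

**The case $0<\ell<t$.** We prove (i) and (ii) together. Under YES, choose in each copy of $G$ a uniformly random dead bundle $p'$, called the *partner*. Let $F$ be the event that, over the whole run, the special bundles receive at most $s$ pulls in total and the partners receive at most $s$ pulls in total. Steps 1–3 show that $F$ is likely. Step 4 then changes measure on these bundles alone.

*Step 1: the opening.* In case (i), the *opening* of the algorithm is its first $t-1$ tiers. We count the pulls of tier $t$ as *ordered* by the opening, since the opening determines them. In case (ii), the opening is the first $s+1$ steps, and it orders only the pulls of those steps.

In both cases, $F$ holds as soon as the opening orders at most $s$ pulls on the special bundles and at most $s$ on the partners. For (ii), this is because an arm pulled at most $s$ times in $s+1$ steps has left the funnel for good.

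By induction, $G''$ is $(Z,\Gamma_{\ell-1})$-confusable for openings. Also, $G'$ is $(Z,\Gamma_\ell)$-confusable for openings. In case (i) this again holds by induction. In case (ii), $G'=G(t-1,t-1)$, and an opening makes at most $Zh^{t-1}(s+1)\le2\lambda B^7$ pulls on $Z$ copies of it. Lemma 2 with $\delta=1/Z$ then gives the ratio $\exp(2\lambda B^8)\le\Gamma_\ell$.

*Step 2: the opening learns almost nothing.* Modify the opening so that it *halts* rather than order more than $\lambda z^4|G|$ pulls in total. By (4), this cap is at most both $\lambda Zq|G'|$ and $\lambda Z(N/2)|G''|$.

Define two auxiliary distributions. HALF is YES with every grid cell made NO. BASE is NO with every grid cell made NO. We apply Lemma 3, with parameter $Z$, in two ways.

- *To the grids.* Condition on the live sets, the special and partner bundles, and all utilities in bundles. The planted curves cover at most $zh\le Z$ cells. Because the intercepts $b$ are uniform, each cell is covered with probability $1/q$. Also $q\ge\Gamma_\ell Z^2$. So the capped opening has laws within $3z^{-3}$ of each other under YES and HALF, jointly with the conditioned variables. The same holds for NO and BASE.
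- *To the live bundles.* Condition on the live sets. HALF arises from BASE by turning at most $zh\le Z$ copies of $G''$ to YES. Each live copy is turned with probability $2/N$, and $N/2\ge q/B\ge\Gamma_{\ell-1}Z^2$. So the laws under HALF and BASE are within $3z^{-3}$.

Under NO, the opening halts with probability at most $z^{-2}$, by Markov's inequality. Under YES it therefore halts with probability at most $z^{-2}+9z^{-3}$.

*Step 3: the relevant bundles receive few pulls.* Under BASE, pick a uniformly random live bundle in each copy of $G$. In expectation, the capped opening orders at most $\lambda Z|G''|\le\lambda B^2$ pulls on these bundles. So it orders more than $s$ with probability at most $B^{-3}$.

By Lemma 3(a), under HALF it orders more than $s$ pulls on the special bundles with probability at most $B^{-2}+2/Z$. Passing from HALF to YES adds at most $3z^{-3}$.

Under YES, the partners are independent of the transcript given the live sets. The same first-moment bound shows that more than $s$ pulls are ordered on them with probability at most $B^{-3}$.

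The capped and original openings agree unless the former halts. Hence
$$\Pr\nolimits_{\rm YES}[F^c]\le z^{-2}+12z^{-3}+4z^{-6}\le3z^{-2}.$$

*Step 4: swapping bundles.* Given a YES vector $u$, form $u'$ as follows. In each copy of $G$, make the special bundle dead, and make its partner live with fresh NO copies of $G''$. Leave the grid unchanged.

The new live set is uniform, and given that set the special bundle is a uniformly random dead bundle. So $u'$ has exactly the NO distribution.

The vectors $u$ and $u'$ differ only on the special and partner bundles. Condition on these bundles and on $(u,u')$. Apply Lemma 2 with the bound $2s$ and $\delta=z^{-2}$, and then average. For every event $E$, this gives
$$\Pr\nolimits_{\rm YES}[E]\le e^{2sz^2}\Pr\nolimits_{\rm NO}[E]+4z^{-2}\le\Gamma_\ell\Pr\nolimits_{\rm NO}[E]+1/z.\qquad∎$$

**Proof of Theorem 2.** Let $G=G(m,k)$, and take $q=\lfloor n/|G|\rfloor$ copies of it. Pad with zero-utility arms that belong to no cohort. The decision class consists of the cohorts of the individual copies. Make one uniformly random copy YES and the others NO. By Lemma 1, $\mathrm{OPT}=K$.

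By (3), $q\ge B_k^{10}\ge\Gamma_kh^2$. The budget satisfies $\lambda n\le\lambda hq|G|$. Lemma 4 therefore lets us apply Lemma 3(a) with $z=z_m=h$. This covers $m$-tier algorithms and, when $m=k+1$, funnels.

Let $E_H$ be the event that the output belongs to copy $H$. These events are disjoint, so $\mathbb E_HP_\emptyset(E_H)\le1/q$. The output thus lies in the YES copy with probability at most $\Gamma_k/q+2/h\le3/h$. Otherwise, Lemma 1 bounds its value by $(1-k/m+2m^2/h)K$. ∎

### B.3 The exact trade-off

A Gaussian pull of variance $\sigma^2$ can be simulated by averaging $\lceil\sigma^{-2}\rceil$ unit-variance pulls and adding noise. This preserves tiers and funnels. So Theorem 2 applies for any fixed $\sigma$, with $\lambda=\lceil\sigma^{-2}\rceil\lceil T/n\rceil$.

**Proof of Theorem 3.** For the upper bounds, use Theorem 1 with an exact oracle. Let $\eta\to0$ slowly enough that the budget is respected. For $k\le m$, the regret per seat is at most $k/m+4\eta$. For funnels it is at most $k/(k+1)+4\eta$. It never exceeds $1$.

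For the lower bounds, fix $h$. For all large $n$, Theorem 2 applies with $\min\{k,m\}$ in place of $k$. It also applies to funnels, with $m=k+1$. Let $n\to\infty$ and then $h\to\infty$. ∎

**Proof of Theorem 4.** For part 1, apply Theorem 1 with $k=\log^*n$ and $4\eta=\epsilon\gamma/(1+\gamma)$.

For parts 2 and 3, we may take $\lambda$ constant. Put
$$\bar m=\lceil\epsilon^{-1}\log^*n\rceil,\quad h=\bar m^4,\quad y=\lambda h^{11\cdot6^{\bar m}},\quad k=\log^*n-\log^*y-1.$$
Then $\log^{(k)}n\ge y$. Also $\log^*y=O(\log^*\bar m)$, so $k=(1-o(1))\log^*n$.

For part 2, Theorem 2 gives
$$R_m\ge\min\{1,k/m\}-O(\bar m^{-2})\ge\min\Big\{1,\frac\epsilon{1-\gamma}\Big\}-o(1),$$
which exceeds $\epsilon$ for large $n$. For part 3, take $m=k+1\le\bar m$ to get $R_{\rm fun}\ge1-1/(k+1)-O(\bar m^{-2})$. ∎

**Proof of Corollary 5.** Take the class $\mathcal M_0$ of Theorem 2 with $k=1$, $h=10m^3$ and the largest permitted $\lambda$, which is $\Omega(\log n)$. Define
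$$f(S)=\sum_{i=0}^{|S|-1}\Big(1-\frac i{2K}\Big)^++\frac1{4K}\mathbf 1[S\in\mathcal M_0].$$
The marginals of the first term fall by $1/(2K)$ at each size up to $2K$. The second term can reduce $f(S\cup\{a\})+f(S\cup\{b\})-f(S)-f(S\cup\{a,b\})$ by at most $1/(4K)$, and only when $|S|\in\{K-2,K\}$. So $f$ is submodular. Its marginals lie in $[0,1]$.

Let $w(u,M)=\mathbb Ef(R)$, where $R$ contains each $a\in M$ independently with probability $u(a)$. This objective is admissible with $\omega(x)=x$.

Draw $u$ from the distribution in Theorem 2. A $K$-set loses at least $1/(4K)$ unless it belongs to $\mathcal M_0$ and all its utilities equal $1$. By Theorem 2, an $m$-tier algorithm with $\lambda n$ unit-variance pulls finds such a set with probability at most $3/10$. So any $\epsilon\le1/(8K^2)$ works. For funnels, take $m=2$. ∎
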